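# When Is the Fun Finite? A Sharp Termination Condition for Non-convex Douglas–Rachford

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tovey and Liang proved that a convergent Douglas–Rachford sequence for an affine subspace and a closed set terminates if its limit is non-degenerate. Their condition forces the critical cone to be $\{0\}$. We determine how far it can be relaxed. For a finite union of polyhedra, at a limit where the projection is unique, termination holds for every affine subspace if and only if the critical cone is convex and is either pointed or of the largest possible dimension. Sufficiency follows from a theorem on general closed sets, which shows that the iteration becomes exactly linear without non-degeneracy, convexity, polyhedrality or a constraint qualification. For necessity, we construct a non-terminating orbit in every non-convex closed cone.

**Keywords.** Douglas–Rachford · Non-convex feasibility · Finite termination · Degeneracy · Critical cone

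**AMS subject classifications.** 49J52 · 65K05 · 65K10 · 90C26

## 1 Introduction

A feasibility problem asks for a point lying in two prescribed sets $C$ and $S$. When both projections are cheap, Douglas–Rachford (DR) splitting [12, 15] is a standard way to look for one. It is often run with $S$ affine and $C$ non-convex, as in product space models of combinatorial puzzles. On some such problems the iteration stops exactly, while on others it only converges.

Our starting point is the main theorem of Tovey and Liang [19]. Let $z^\star$ be the limit of a DR sequence, $x^\star$ the associated solution, and $v^\star=x^\star-z^\star$. Their theorem says that, whatever the affine subspace $S$, the sequence terminates if $C$ is prox-regular at $x^\star$ for $v^\star$ and
$$v^\star\in\operatorname{int}\mathcal N_C(x^\star).\tag{1.1}$$
In that case the *critical cone* $K$, formed by the tangent directions to $C$ at $x^\star$ that are orthogonal to $v^\star$, equals $\{0\}$. Nothing in the algorithm keeps $v^\star$ off the boundary of the normal cone, so we ask which other critical cones give the same conclusion.

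1. **A necessary and sufficient condition.** Let $C$ be a finite union of polyhedra, and let $x^\star$ be the unique projection of $x^\star+v^\star$. The conclusion of [19] holds if and only if $K$ is convex and is either pointed or spans $\{v^\star\}^\perp$ (Theorem 4.6). At the apex of any closed cone, termination holds for all $S$ and all $v^\star$ exactly when the cone is a pointed convex cone, a half-space or the whole space (Corollary 4.8).

2. **An exact linear regime for general closed sets.** We replace (1.1) by two weaker conditions on the face of $C$ exposed by $v^\star$. Neither $C$ nor this face has to be convex or polyhedral. Two steps after the sequence has settled in a fixed neighbourhood of its limit, it obeys a linear recursion with no remainder. It then terminates or converges at a rate taken from an explicit finite list. If $K$ is not a subspace, it terminates for almost every $S$ (Theorem 4.3).

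As in [19], convergence of the sequence is an assumption when $C$ is not convex.

**Relation to Prior Work.** Building on Spingarn [18], Bauschke, Dao, Noll and Phan [3] proved termination under Slater's condition for an affine subspace and a locally polyhedral convex set, and for a hyperplane and an epigraph. Bauschke and Dao [2] treat further cases, among them finite sets. A termination result without Slater's condition, specific to the non-negative orthant, appears in [16]. The closest characterization we know is that of Dao, Dressler, Liao and Roshchina [9], for two convex cones in the plane.

For convex partly smooth problems, Liang, Fadili and Peyré [14] obtain identification and linearization under a relative-interior version of (1.1). Díaz, Izquierdo Lehmann, Lu and Yang [11] allow degenerate limits in convex programs, but the set they identify leaves the status of the degenerate constraints open. Local convergence for unions of convex sets is due to Bauschke and Noll [5].

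Several ideas below are borrowed. The primal–dual variables, and the use of non-negative combinations of iterates, come from [18, 3]. Lemma 4.2 is the usual identification argument for weak sharp minima and exposed faces [7, 8]. The proof of Proposition 4.5 uses the unobservable subspace of linear control theory and imitates Pringsheim's theorem on power series with non-negative coefficients.

**Paper Organization.** Section 2 gathers facts about cones and angles, and Section 3 sets up the iteration. Section 4 contains the main results and applies them to puzzles. Section 5 gives examples that delimit the hypotheses.

## 2 Preliminaries

We work in Euclidean $\mathbb R^n$. For a non-empty closed set $\Omega$, we write $\mathcal P_\Omega$ for the possibly set-valued projection and $\mathcal R_\Omega=2\mathcal P_\Omega-\mathrm{Id}$. Cones contain $0$ and need not be convex. The polar of a cone $K$ is $K^\circ=\{b:\langle a,b\rangle\le0\ \forall a\in K\}$. A convex cone is *pointed* if $K\cap(-K)=\{0\}$.

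**Normals and projections.**

**Definition 2.1 (Normal and tangent cones).** A vector $v$ is a *proximal normal* to $\Omega$ at $u\in\Omega$ if $\langle v,u'-u\rangle\le\sigma\|u'-u\|^2$ for some $\sigma\geq0$ and all $u'\in\Omega$ near $u$. This holds whenever $u\in\mathcal P_\Omega(u+v)$. The *limiting normal cone* $\mathcal N_\Omega(x)$ consists of the limits of proximal normals at points tending to $x$. The *tangent cone* $\mathcal T_\Omega(x)$ consists of the limits of $(u_j-x)/t_j$ with $u_j\in\Omega$ and $t_j\downarrow0$.

By compactness of the unit sphere, for each $\varepsilon>0$, all proximal normals $v$ at points close enough to $x$ satisfy
$$\operatorname{dist}(v,\mathcal N_\Omega(x))\le\varepsilon\|v\|.\tag{2.1}$$
We also use the inclusion $\mathcal N_\Omega(x)^\circ\subset\mathcal T_\Omega(x)$ [17, Theorems 6.26 and 6.28] and two classical results.

**Theorem 2.2 (Bunt–Motzkin, see [10, Chapter 12]).** *A non-empty closed subset of a Euclidean space is convex if its projection is everywhere single-valued.*

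**Lemma 2.3 (Hoffman [13]).** *If $D$ is a convex polyhedral cone and $v\in D^\circ$, there is $\mu>0$ such that $\langle v,a\rangle\le-\mu\operatorname{dist}(a,D\cap\{v\}^\perp)$ for all $a\in D$.*

**Convex cones.** Whenever $K$ is a closed convex cone, we put
$$G=K\cap(-K),\qquad H=\operatorname{span}K .$$

**Lemma 2.4.** *Let $K$ be a closed convex cone.*

(i) *There are $f,g\in H\cap G^\perp$ with $\langle f,a\rangle\ge\operatorname{dist}(a,G)$ for all $a\in K$ and $\langle g,b\rangle\ge2\|\mathcal P_Hb\|$ for all $b\in K^\circ$.*

(ii) *For every linear subspace $U$ there is $\kappa>0$ such that $\operatorname{dist}(y,K^\circ)\ge\kappa\|y\|$ for all $y\in\operatorname{cl}(\mathcal P_UK)$.*

*Proof.* (i) We have $K=G+(K\cap G^\perp)$ and $K^\circ=H^\perp+(K^\circ\cap H)$. Both cones in parentheses are closed, convex, pointed and contained in $H\cap G^\perp$. The convex hull of the unit vectors of such a cone is compact and misses $0$. Separate it strictly from $0$ within $H\cap G^\perp$ and rescale.

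(ii) If $y=\lim\mathcal P_Ua_j$ with $a_j\in K$, and $y\in K^\circ$, then $\|y\|^2=\lim\langle y,a_j\rangle\le0$. The two closed cones therefore meet only at $0$, and compactness gives $\kappa$. ∎

**Angles between subspaces.** For a linear subspace $L$, write $P=\mathcal P_L$ and $Q=\mathrm{Id}-P$. With $G\subset H$ as above, define
$$M=P\mathcal P_H+Q\mathcal P_{H^\perp}=\tfrac12(\mathrm{Id}+\mathcal R_L\mathcal R_H),\qquad Z=G\oplus H^\perp,$$
$$E=\{w:M^jw\in Z\text{ for all }j\ge0\},$$
$$\Theta=\{\theta\in\,]0,\pi/2[\ :\ \mathcal P_HPh=(\cos^2\theta)\,h\text{ for some }h\in G\setminus\{0\}\}.$$
The finite set $\Theta$ consists of the non-trivial principal angles between $H$ and $L$ that have a principal vector in $G$. The next lemma adapts the spectral analysis of DR for two subspaces [1].

**Lemma 2.5.**

(i) *$\mathcal P_E$ commutes with $P$ and $\mathcal P_H$, and $E\cap H\subset G$.*

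(ii) *Let $w\in E$ and $M^jw\to0$. There are $c_\theta\ge0$ with $\|M^jw\|^2=\sum_{\theta\in\Theta}c_\theta\cos^{2j}\theta$ for all $j\ge1$. Moreover, $\chi(M)Mw=0$ for a polynomial $\chi$ with non-negative coefficients and $\chi(0)>0$.*

(iii) *For each $\theta\in\Theta$ there are unit vectors $h\in G$ and $h'\in H^\perp\cap(H+L)$ with $h\cos\theta+h'\sin\theta\in L$ and $h\sin\theta-h'\cos\theta\in L^\perp$.*

*Proof.* (i) Let $O=\mathcal R_L\mathcal R_H=2M-\mathrm{Id}$. Then $E$ is the largest $O$-invariant subspace of $Z$, and $OE=E$. Since $\mathcal R_HZ=Z$ and $O\mathcal R_H=\mathcal R_HO^{-1}$, the space $\mathcal R_HE$ is another $O$-invariant subspace of $Z$. So $E$ is invariant under the symmetric maps $\mathcal R_H$ and $\mathcal R_L=O\mathcal R_H$, which gives the commutation. Also $E\cap H\subset Z\cap H=G$.

(ii) The matrix
$$A=M^\top M=\tfrac14(2\,\mathrm{Id}+O+O^{-1})=\mathcal P_HP\mathcal P_H+\mathcal P_{H^\perp}Q\mathcal P_{H^\perp}$$
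preserves $E$ and commutes with $P$, $\mathcal P_H$ and $M$. Split $w=\sum e_\lambda$ along the eigenspaces $E_\lambda$ of $A|_E$, where $\lambda\in[0,1]$. Then $\|M^jw\|^2=\sum\lambda^j\|e_\lambda\|^2$, so $e_1=0$. Also $Me_0=0$.

Let $0<\lambda<1$ and $E_\lambda\ne\{0\}$. If $E_\lambda\subset H^\perp$, then $A=Q$ on $E_\lambda$, which is impossible. So $E_\lambda$ contains a non-zero $h\in E\cap H\subset G$, and $\lambda=\cos^2\theta$ with $\theta\in\Theta$.

Since $M+M^\top=2A$, we have $M^2-2\lambda M+\lambda\,\mathrm{Id}=0$ on $E_\lambda$. This quadratic has roots $e^{\pm i\theta}\cos\theta$, so it divides
$$X^{2m}-2\cos^m\theta\,\cos(m\theta)\,X^m+\cos^{2m}\theta$$
for every $m\ge1$. Choose $m$ with $\cos(m\theta)\le0$, and let $\chi$ be the product of these polynomials over $\Theta$.

(iii) Take a unit vector $h$ as in the definition of $\Theta$. Then $\|Ph\|=\cos\theta$, so $Ph=\cos\theta\,(h\cos\theta+h'\sin\theta)$ for a unit vector $h'\in H^\perp\cap(H+L)$. Hence $Qh=\sin\theta\,(h\sin\theta-h'\cos\theta)$. ∎

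## 3 Problem and algorithm

We seek $x\in C\cap S$ under the standing assumptions of [19]:

- **(A.1)** $C\subset\mathbb R^n$ is closed.
- **(A.2)** $S$ is an affine subspace, with direction space $L$.
- **(A.3)** $C\cap S\ne\emptyset$.

**Algorithm 1 (DR).** Choose $z_0\in\mathbb R^n$ and, with any selection of nearest points, iterate
$$x_{k+1}=\mathcal P_S(z_k),\qquad u_{k+1}\in\mathcal P_C(2x_{k+1}-z_k),\qquad z_{k+1}=z_k+u_{k+1}-x_{k+1}.\tag{3.1}$$

We study sequences satisfying:

- **(A.4)** $z_k$ converges to a point $z^\star$.

This is automatic for convex $C$ [15]. For a finite union of closed convex sets, it holds as soon as $(z_k)$ is bounded and $z_{k+1}-z_k\to0$ [5, Theorem 2].

Under (A.4), both $x_k$ and $u_k$ tend to $x^\star=\mathcal P_S(z^\star)$. Put
$$v^\star=x^\star-z^\star,\qquad V=\{v^\star\}^\perp .$$
Then $x^\star\in\mathcal P_C(x^\star+v^\star)$ and $L\subset V$. The sequence *terminates* if $z_k=z^\star$ for all large $k$. In that case $x_k=u_k=x^\star$ for all large $k$ as well.

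**Error variables.** Let
$$w_k=\mathcal R_L(z_k-z^\star),\qquad a_k=u_{k+1}-x^\star,\qquad b_k=w_k-a_k .$$
Then $2x_{k+1}-z_k=x^\star+v^\star+w_k$. Thus (3.1) is equivalent to $x^\star+a_k\in\mathcal P_C(x^\star+v^\star+w_k)$ together with
$$w_k=a_k+b_k,\qquad w_{k+1}=Pa_k+Qb_k .\tag{3.2}$$
With $p_k=Pw_k$ and $q_k=Qw_k$, (3.2) becomes
$$a_k=p_{k+1}+q_k-q_{k+1},\qquad b_k=p_k-p_{k+1}+q_{k+1}.\tag{3.3}$$
In particular, if $w_k\to0$ and $a_k=0$ for all large $k$, then the sequence terminates.

## 4 Local convergence of Douglas–Rachford splitting

We give sufficient conditions first, then prove the converse, and finally turn to puzzles.

**Conditions on the exposed face.** Given $x^\star\in\mathcal P_C(x^\star+v^\star)$, define
$$F=C\cap(x^\star+V),\qquad K=\mathcal T_F(x^\star).$$
We replace (1.1) by two requirements on some neighbourhood $\mathcal U$ of $x^\star$.

- **(B.1)** There is $\mu>0$ with $\langle v^\star,u-x^\star\rangle\le-\mu\operatorname{dist}(u,F)$ for all $u\in C\cap\mathcal U$.
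- **(B.2)** $\langle v,u-x^\star\rangle\le0$ for all $v\in\mathcal N_F(x^\star)$ and all $u\in F\cap\mathcal U$.

Condition (B.1) gives $K=\mathcal T_C(x^\star)\cap V$, so $K$ is the critical cone of the introduction. It holds trivially when $v^\star=0$.

Condition (B.2) holds if $F$ is convex near $x^\star$, and is strictly weaker than that (Example 5.1). It implies $\mathcal T_F(x^\star)\subset\mathcal N_F(x^\star)^\circ$, and the reverse inclusion always holds. Hence, under (B.2),
$$K=\mathcal N_F(x^\star)^\circ\text{ is convex}\qquad\text{and}\qquad F\cap\mathcal U\subset x^\star+K.\tag{4.1}$$

In [19], prox-regularity and (1.1) are used through the consequence that $\mathcal P_C=\{x^\star\}$ near $x^\star+v^\star$. We take this as the meaning of *non-degenerate*.

**Lemma 4.1.**

(i) *At a non-degenerate limit, (B.1) and (B.2) hold and $K=\{0\}$.*

(ii) *If $C$ coincides near $x^\star$ with a finite union of convex polyhedra, then (B.1) holds and $F$ coincides with $x^\star+K$ near $x^\star$.*

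*Proof.* (i) For some $\varrho>0$ we have $\langle v^\star+h,u-x^\star\rangle\le\frac12\|u-x^\star\|^2$ for all $u\in C$ and $\|h\|\le\varrho$. Hence $\langle v^\star,u-x^\star\rangle\le-\frac\varrho2\|u-x^\star\|$ when $\|u-x^\star\|\le\varrho$. This gives (B.1) and shows that $x^\star$ is isolated in $F$.

(ii) Locally $C=x^\star+\bigcup_iD_i$ for finitely many convex polyhedral cones $D_i$, and $v^\star\in D_i^\circ$ for each $i$. So $K=\bigcup_i(D_i\cap V)$, and Lemma 2.3 gives (B.1). ∎

**Lemma 4.2.** *Assume (B.1) and let $\varepsilon>0$. There is $r_0>0$ with the following property. If $\|a\|,\|b\|\le r_0$ and $u=x^\star+a$ lies in $\mathcal P_C(u+v^\star+b)$, then $u\in F$. If (B.2) also holds, then moreover*
$$a\in K,\qquad\operatorname{dist}(b,K^\circ)\le\varepsilon\|\mathcal P_Hb\|.\tag{4.2}$$

*Proof.* Let $v=v^\star+b$, $\bar u\in\mathcal P_F(u)$ and $d=\|u-\bar u\|\le r_0$. Since $\|v\|\le\|v+u-\bar u\|$, condition (B.1) gives
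$$0\le2\langle v,u-\bar u\rangle+d^2\le(3r_0-2\mu)d .$$
So $d=0$ for small $r_0$.

Under (B.2), (4.1) gives $a\in K$. The vector $v$ is a proximal normal to $F$ at $u$. Near $u$ the set $F$ lies in $x^\star+H$, so $\mathcal P_Hv$ is a proximal normal too. As $H\subset V$, we have $\mathcal P_Hv=\mathcal P_Hb$. Now use (2.1) and $\mathcal N_F(x^\star)+H^\perp\subset K^\circ$. ∎

### 4.1 Sufficient conditions

**Theorem 4.3 (Exact linear regime and finite termination).** *Assume (A.1)–(A.4), (B.1) and (B.2). There is $r>0$, depending only on $C$, $S$ and $z^\star$, such that the following hold whenever $\|z_k-z^\star\|\le r$ for all $k\ge k_0$.*

(i) *For $k\ge k_0+2$,*
$$u_{k+1}\in x^\star+G,\qquad z_{k+1}-z^\star=\tfrac12(\mathrm{Id}+\mathcal R_H\mathcal R_L)(z_k-z^\star).$$

(ii) *There are $c_\theta\ge0$ such that $\|z_k-z^\star\|^2=\sum_{\theta\in\Theta}c_\theta\cos^{2k}\theta$ for $k\ge k_0+3$.*

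(iii) *We have $z_k=z^\star$ for all $k\ge k_0+3$ in each of these cases:*

- (a) *$K$ is pointed or, more generally, $x^\star\notin\operatorname{conv}((F\cap\mathcal U')\setminus\{x^\star\})$ for some neighbourhood $\mathcal U'$ of $x^\star$;*
- (b) *$K$ spans $V$;*
- (c) *$K$ is not a linear subspace, and $L$ avoids a null set, depending only on $K$ and $V$, in the Grassmannian of subspaces of $V$ of dimension $\dim L$.*

**Remark 4.4.** The theorem of [19] is the case $K=\{0\}$ of (iii)(a). For convex $C$, Slater's condition forces $v^\star=0$ and $H=\mathbb R^n$, so both main theorems of [3] fall under (iii)(b). In [19] the projection is locally constant. Here it may be non-linear, and even set-valued, in every neighbourhood of $x^\star+v^\star$. Part (i) says that an orbit converging to $z^\star$ eventually avoids this non-linearity.

The proof rests on the next statement, which assumes no complementarity between $a_k$ and $b_k$ and no monotonicity of $\|w_k\|$.

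**Proposition 4.5 (Rigidity).** *For every closed convex cone $K$ and linear subspace $L$ there is $\varepsilon>0$ with the following property. Suppose that $w_k\to0$, that (3.2) holds, and that $(a_k,b_k)$ satisfies (4.2), for all $k\ge0$. Then $a_k\in G$ and $b_k\in H^\perp$ for all $k\ge2$.*

*Proof.* Take $f,g$ from Lemma 2.4, and take $\kappa$ valid for both $U=L$ and $U=L^\perp$. Two parameters $\bar t\ge2$ and $\delta\in\,]0,1]$ will be fixed at the end. The constants $c_1,\dots,c_4$ depend only on $K$ and $L$.

Let $\varepsilon=\delta/(2+\|g\|)$ and consider the closed convex cone
$$B=\{b:\ \|\mathcal P_Hb\|\le\langle g,b\rangle,\ \ \operatorname{dist}(b,K^\circ)\le\varepsilon\langle g,b\rangle\}.$$
Comparing $b_k$ with its projection onto $K^\circ$ gives
$$\langle g,b_k\rangle\ge(2-2\varepsilon-\varepsilon\|g\|)\|\mathcal P_Hb_k\|\ge\|\mathcal P_Hb_k\|,$$
so $b_k\in B$. Every $b\in B$ satisfies $\operatorname{dist}(b,K^\circ)\le\delta\|b\|$. Hence
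$$\langle a,b\rangle\le\delta\|a\|\|b\|\qquad(a\in K,\ b\in B).\tag{4.3}$$
For $y$ in $\operatorname{cl}(PK)$ or $\operatorname{cl}(QK)$, Lemma 2.4(ii) gives $\kappa\|y\|\le\|b-y\|+\delta\|b\|\le2\|b-y\|+\delta\|y\|$. Put $c_1=4/\kappa$ and require $\delta(1+c_1)\le\frac12$. Then $\delta\le\kappa/2$, so
$$\|y\|\le c_1\|b-y\|\qquad\big(b\in B,\ y\in\operatorname{cl}(PK)\cup\operatorname{cl}(QK)\big).\tag{4.4}$$

*Step 1: removing the linear modes.* Let $\Pi=\mathcal P_{E^\perp}$. By Lemma 2.5(i), $\mathcal P_EK\subset E\cap H\subset G$. Thus $\Pi K\subset K$, and $\Pi K^\circ\subset K^\circ$ because $\Pi$ is symmetric. Since $g\perp E$ and $\Pi$ commutes with $\mathcal P_H$, also $\Pi B\subset B$. The sequences $\Pi w_k,\Pi a_k,\Pi b_k$ again satisfy (3.2).

It suffices to prove that $\Pi w_k=0$ for $k\ge2$. Indeed, (3.3) then gives $a_k,b_k\in E$, so $a_k\in G$ and $\|\mathcal P_Hb_k\|\le\langle g,b_k\rangle=0$. We therefore replace the sequences by their projections. From now on we use only (3.2) and
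$$a_k\in K,\qquad b_k\in B,\qquad w_k\in E^\perp,\qquad w_k\to0 .$$

Let $s_k=\langle f,a_k\rangle+\langle g,b_k\rangle\ge0$. Then $\operatorname{dist}(w_k,Z)\le s_k$, and $w_{k+1}-Mw_k=-\mathcal R_L\mathcal P_Hb_k$ has norm at most $s_k$. As $\|M\|\le1$, it follows that
$$\operatorname{dist}(M^jw_k,Z)\le s_k+\dots+s_{k+j}.$$
By the Cayley–Hamilton theorem, the seminorm $w\mapsto\sum_{j=0}^{n-1}\operatorname{dist}(M^jw,Z)$ has kernel $E$, so it is a norm on $E^\perp$. Hence $\|w_k\|$ is at most a constant times $s_k+\dots+s_{k+n-1}$.

Define
$$\alpha_k(t)=\sum_{j\ge0}t^ja_{k+j},\qquad\beta_k(t)=\sum_{j\ge0}t^jb_{k+j}.$$
If $t\ge1$ and both series converge, then $\sum_jt^js_{k+j}=\langle f,\alpha_k(t)\rangle+\langle g,\beta_k(t)\rangle$. Consequently there is $c_2\ge1$, independent of $t$, with
$$\sum_{j\ge0}t^j\|w_{k+j}\|\le c_2\big(\|\alpha_k(t)\|+\|\beta_k(t)\|\big).\tag{4.5}$$

*Step 2: the decay is at least geometric.* Since $q_k-q_{k+1}=Qa_k$ and $q_k\to0$, each $q_k$ lies in the closed convex cone $\operatorname{cl}(QK)$. For $m>k$, (3.3) gives
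$$\sum_{j=k}^{m-1}b_j=p_k-p_m+\sum_{j=k+1}^mq_j\in B .$$
By (4.4), $\|\sum_{j=k+1}^mq_j\|\le c_1\|p_k-p_m\|$. So $y_k=\sum_{j>k}q_j$ converges by the Cauchy criterion, and
$$y_k\in\operatorname{cl}(QK),\qquad\beta_k(1)=p_k+y_k\in B,\qquad\|\beta_k(1)\|\le(1+c_1)\|p_k\| .$$

Now put $\bar p=\sum_{j=k+1}^mp_j$, $\bar y=\sum_{j=k+1}^my_j$ and $\bar q=q_k-q_m$. We have $\bar p+\bar y\in B$, so $\|\bar y\|\le c_1\|\bar p\|$ by (4.4). We also have $\bar p+\bar q=\sum_{j=k}^{m-1}a_j\in K$. By (4.3) and $\delta(1+c_1)\le\frac12$,
$$\|\bar p\|^2-c_1\|\bar p\|\|\bar q\|\le\langle\bar p+\bar q,\bar p+\bar y\rangle\le\tfrac12(\|\bar p\|+\|\bar q\|)\|\bar p\| .$$
Thus $\|\bar p\|\le(2c_1+1)\|q_k-q_m\|$. So $\alpha_k(1)$ converges, and $\|\alpha_k(1)\|\le(2c_1+2)\|q_k\|$. By (4.5) there is $c_3>1$ with
$$\sum_{j\ge k}\|w_j\|\le c_3\|w_k\|\qquad(k\ge0).$$

We shall use the following observation twice. If $\gamma_k\ge0$ and $\sum_{j\ge k}\gamma_j\le c\gamma_k$ for all $k$, with $c>1$, then each tail is at most $1-1/c$ times the preceding one. Hence $\gamma_k=O((1-1/c)^k)$.

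Let $t_c$ be the radius of convergence of $\sum_kt^k\|w_k\|$, and put $\tau=1/c_3$. The observation gives $t_c\ge(1-\tau)^{-1}>1+\tau$.

*Step 3: the contraction factor is small.* Require in addition $\delta\le\tau^2/(2\bar t)$. Let $1+\tau\le t\le\bar t$ with $t<t_c$, and put
$$W=\sum_{j\ge0}t^jw_{k+j+1},\qquad\Delta=\sum_{j\ge0}t^j(w_{k+j}-w_{k+j+1})=w_k+(t-1)W .$$
By (3.3), $\alpha_k(t)=PW+Q\Delta\in K$ and $\beta_k(t)=P\Delta+QW\in B$. Therefore
$$\sigma:=\|\alpha_k(t)\|^2+\|\beta_k(t)\|^2=\|W\|^2+\|\Delta\|^2,\qquad\langle W,\Delta\rangle=\langle\alpha_k(t),\beta_k(t)\rangle\le\tfrac12\delta\sigma .$$
It follows that
$$\|w_k\|^2=\|\Delta-(t-1)W\|^2\ge(\tau^2-\bar t\delta)\sigma\ge\tfrac12\tau^2\sigma .$$
With $c_4=2c_2c_3$, inequality (4.5) yields
$$\sum_{j\ge0}t^j\|w_{k+j}\|\le c_4\|w_k\|\qquad(k\ge0).\tag{4.6}$$
Applying the observation to $\gamma_k=t^k\|w_k\|$ gives $t_c\ge t\,c_4/(c_4-1)$. If $t_c\le\bar t$, letting $t\uparrow t_c$ gives a contradiction. So (4.6) holds at $t=\bar t$, and
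$$\|w_{k+1}\|\le\eta\|w_k\|\qquad(k\ge0),\qquad\text{where }\eta=c_4/\bar t .$$

*Step 4: a small contraction factor forces termination.* For $k\ge1$ we have $p_k=Pa_{k-1}\in PK$, and $\|b_k-p_k\|=\|w_{k+1}\|$ by (3.3). So (4.4) gives $\|p_k\|\le c_1\|w_{k+1}\|$. With $\omega=\|w_2\|$, we obtain
$$\|b_1\|\le(1+c_1)\omega,\qquad\|p_2\|\le c_1\eta\omega,\qquad\|a_2-q_2\|=\|w_3\|\le\eta\omega .$$
Since $q_2=Qb_1$, (4.3) gives
$$\|q_2\|^2=\langle q_2,b_1\rangle\le\langle a_2,b_1\rangle+\eta\omega\|b_1\|\le\big(\delta(1+\eta)+\eta\big)(1+c_1)\omega^2 .$$
Adding $\|p_2\|^2$, we get
$$\omega^2\le\Big[c_1^2\eta^2+\big(\delta(1+\eta)+\eta\big)(1+c_1)\Big]\omega^2 .$$
Fix first $\bar t$ large and then $\delta$ small, so that the bracket is less than $1$ and both earlier requirements on $\delta$ hold. Then $w_2=0$, and Step 3 gives $w_k=0$ for all $k\ge2$. ∎

*Proof of Theorem 4.3.* Take $\varepsilon$ from Proposition 4.5 and $r_0$ from Lemma 4.2, and let $r=r_0/2$. By (3.3), $\|a_k\|,\|b_k\|\le r_0$ for $k\ge k_0$. For these $k$, we therefore have $u_{k+1}\in F$ and (4.2). Proposition 4.5 gives $a_k\in G$ and $b_k\in H^\perp$ for $k\ge k_0+2$.

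For such $k$ we have $a_k=\mathcal P_Hw_k$, $w_k\in Z$ and $w_{k+1}=Mw_k$. Since $z_k-z^\star=\mathcal R_Lw_k$, this proves (i). It also shows that $w_{k_0+2}\in E$, so Lemma 2.5(ii) proves (ii).

(iii)(a) If $K$ is pointed, then $G=\{0\}$ and $\Theta=\emptyset$. In the general case, take $\chi=\sum_j\chi_jX^j$ from Lemma 2.5(ii). Then $\sum_j\chi_ja_{k+j}=0$ for $k\ge k_0+3$. If $a_k\ne0$ for a large $k$, discarding the zero terms expresses $x^\star$ as a convex combination of points of $(F\cap\mathcal U')\setminus\{x^\star\}$. So $a_k=0$ for all large $k$. The sequence terminates, and all $c_\theta$ vanish.

(iii)(b) Here $L\subset H$, so $\mathcal P_HP=P$ and $\Theta=\emptyset$.

(iii)(c) Let $\nu=\dim V$ and $d=\dim L$. If $\theta\in\Theta$, Lemma 2.5(iii) gives
$$L=\mathbb R(h\cos\theta+h'\sin\theta)\oplus L',$$
with unit vectors $h\in G$ and $h'\in V\cap H^\perp$, and with $L'\subset V\cap\{h,h'\}^\perp$. The tuples $(\theta,h,h',L')$, if there are any, form a smooth manifold of dimension
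$$1+(\dim G-1)+(\nu-\dim H-1)+(d-1)(\nu-d-1)=d(\nu-d)-(\dim H-\dim G).$$
Since $G\ne H$, this is less than the dimension $d(\nu-d)$ of the Grassmannian. The subspaces $L$ with $\Theta\ne\emptyset$ lie in a smooth image of this manifold, hence in a null set. ∎

### 4.2 Necessary conditions

Condition (1.1) does not involve $S$. To find the weakest condition of that kind, fix $x^\star\in C$ and $z^\star$, and call an affine subspace $S$ *admissible* if $\mathcal P_S(z^\star)=x^\star$. Equivalently, $S=x^\star+L$ with $L\subset V$.

**Theorem 4.6 (Characterization of finite termination).** *Suppose that $\mathcal P_C(x^\star+v^\star)=\{x^\star\}$, that (B.1) holds, and that $F$ coincides with $x^\star+K$ near $x^\star$. The last two hypotheses are automatic for finite unions of polyhedra.*

(i) *The following are equivalent:*

- (a) *for every admissible $S$, every DR sequence converging to $z^\star$ terminates;*
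- (b) *the same holds for every admissible line $S$;*
- (c) *$K$ is convex, and $K$ is pointed or spans $V$.*

(ii) *If $K$ is convex and $S$ is admissible, then all DR sequences converging to $z^\star$ terminate if and only if $\Theta=\emptyset$.*

(iii) *If $K$ is not convex, there are an admissible line, a number $\rho\in\,]0,1[$ and a DR sequence with*
$$z_{k+2}-z^\star=\rho^2(z_k-z^\star)\ne0\qquad(k\ge0).$$
*All projections along this sequence are single-valued.*

**Remark 4.7.** A DR operator for two subspaces has no real eigenvalue other than $0$ and $1$. No tail of the sequence in (iii) is therefore generated by such an operator. So, in this setting, convexity of $K$ is also necessary for the linear regime of Theorem 4.3(i) to hold for all $S$.

*Proof.* We first show that
$$\mathcal P_C(x^\star+v^\star+w)=x^\star+\mathcal P_K(w)\qquad\text{for all small }w.\tag{4.7}$$
By uniqueness at $w=0$ and compactness, all points of the left side tend to $x^\star$ as $w\to0$. By Lemma 4.2 they lie in $F$, hence in $x^\star+K$. All points of the right side lie in $C$ for small $w$. Finally, $\|v^\star+w-a\|^2-\|w-a\|^2$ does not depend on $a\in K$. This proves (4.7).

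Since $\mathcal P_K$ is positively homogeneous, every solution of (3.2) with $a_k\in\mathcal P_K(w_k)$ and $w_k\to0$ becomes a DR sequence for $C$ after multiplication by a small positive number.

(ii) If $K$ is convex, then (B.2) holds, and Theorem 4.3 gives termination when $\Theta=\emptyset$. Conversely, let $\theta\in\Theta$ and take $h,h'$ from Lemma 2.5(iii). The plane they span is invariant under $P$ and $\mathcal P_H$. On this plane $\mathcal P_K=\mathcal P_H$, and $\mathcal R_L\mathcal R_H$ is a rotation by $2\theta$. Any non-zero $w_0$ in the plane thus gives an orbit with $\|w_k\|=\|w_0\|\cos^k\theta$.

(iii) By Theorem 2.2, some $y\in V$ has two nearest points $m+d$ and $m-d$ in $K$, with $d\ne0$. Since $K$ is a cone, each $a\in\mathcal P_K(y)$ satisfies
$$\langle y,a\rangle=\|a\|^2=\|y\|^2-\operatorname{dist}(y,K)^2 .$$
Writing $e=y-m$, we deduce
$$\langle m,d\rangle=\langle e,d\rangle=0,\qquad\langle e,m\rangle=\|d\|^2>0 .$$
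So $m\ne0$ and $e=\gamma m+e'$, with $\gamma>0$ and $e'\perp m$. Define
$$\ell(\rho)=(1+\rho)m-(1-\rho)e,\qquad\ell'(\rho)=\rho^2e-(1-\rho^2)m .$$
We claim that there are $\rho\in\,]0,1[$ and a line $L\subset V$ through $0$ such that
$$\ell(\rho)\in L,\qquad\ell'(\rho)\in L^\perp,\qquad d\in L^\perp.\tag{4.8}$$
Let $\rho_0=(1+\gamma)^{-1/2}$, so that $\ell'(\rho_0)=\rho_0^2e'$. If $e'=0$, take $\rho=\rho_0$ and $L=\mathbb Rm$. If $e'\ne0$, then
$$\langle\ell(\rho_0),\ell'(\rho_0)\rangle=-\rho_0^2(1-\rho_0)\|e'\|^2<0,\qquad\langle\ell(1),\ell'(1)\rangle=2\|d\|^2>0 .$$
So $\ell(\rho)\perp\ell'(\rho)$ for some $\rho\in\,]\rho_0,1[$. The vector $\ell(\rho)$ is non-zero because $e'\neq0$, and we take $L=\mathbb R\,\ell(\rho)$. This proves the claim.

Now put $d_k=(-1)^kd$ and
$$a_k=\rho^k(1+\rho)(m+d_k),\qquad b_k=\rho^{k+1}(e-d_k),\qquad w_k=a_k+b_k=\rho^k(m+d_k+\rho y).$$
The point $(m+d_k+\rho y)/(1+\rho)$ lies strictly between $y$ and its nearest point $m+d_k$. It therefore has $m+d_k$ as its only nearest point in $K$, and so $\mathcal P_K(w_k)=\{a_k\}$. By (4.8),
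$$w_{k+1}-b_k=\rho^{k+1}\ell(\rho)\in L,\qquad w_{k+1}-a_k=\rho^k\big(\ell'(\rho)-(1+2\rho)d_k\big)\in L^\perp .$$
Thus $w_{k+1}=Pa_k+Qb_k$, which is (3.2). Finally, $w_{k+2}=\rho^2w_k$, and $w_k\ne0$ because $\langle w_k,d\rangle\ne0$.

(i) Theorem 4.3 gives (c)⇒(a), and (a)⇒(b) is clear. Assume (b). By (iii), $K$ is convex. If $K$ is not pointed and does not span $V$, choose unit vectors $h\in G$ and $h'\in V\cap H^\perp$. For $L=\mathbb R(h+h')$ we have $\pi/4\in\Theta$, so (ii) contradicts (b). ∎

At a conical point, the unknown vector $v^\star$ can be removed from the criterion altogether.

**Corollary 4.8 (Conical points).** *Let $C$ coincide near $x^\star$ with $x^\star+D$, where $D$ is any closed cone. The following are equivalent:*

- (a) *for every affine $S$, every convergent DR sequence with $x_k\to x^\star$ terminates;*
- (b) *$D$ is a pointed convex cone, a half-space or $\mathbb R^n$.*

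*Proof.* (b)⇒(a). If $D$ is a half-space or $\mathbb R^n$, then $K=D\cap V$ is convex and spans $V$. Lemma 4.1(ii) and Theorem 4.3 apply.

Let $D$ be convex and pointed. Condition (B.1) may now fail, so we apply Proposition 4.5 on the dual side. For large $k$, the vector $v_k=v^\star+b_k$ is normal to $D$ at $a_k$. Hence $v_k\in D^\circ$ and $\langle v_k,a_k\rangle=0$, so $a_k$ is normal to $D^\circ$ at $v_k$. The convex cone $K'=\mathcal T_{D^\circ}(v^\star)$ spans $\mathbb R^n$ because $D$ is pointed, and its polar is $\mathcal N_{D^\circ}(v^\star)$. By (2.1), for any $\varepsilon>0$ and all large $k$,
$$b_k\in K',\qquad\operatorname{dist}(a_k,(K')^\circ)\le\varepsilon\|a_k\| .$$
Recursion (3.2) is unchanged when $(L,a_k,b_k)$ is replaced by $(L^\perp,b_k,a_k)$. Proposition 4.5 for $K'$ and $L^\perp$ gives $a_k=0$ for all large $k$, so the sequence terminates.

(a)⇒(b). By Theorem 4.6 with $v^\star=0$, the cone $D$ is convex and is pointed or spans $\mathbb R^n$. If (b) fails, then $D_0=D\cap(-D)$ satisfies $1\le\dim D_0\le n-2$. Take $f$ from Lemma 2.4(i) for $D$, and let $v^\star=-\mu f$ with $\mu>0$ small. The hypotheses of Theorem 4.6 then hold with $K=D_0$. This cone is not pointed and does not span $V$, so (a) fails. ∎

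**Exchanging the projections.** If $C$ is projected onto first, the iteration is $z_{k+1}\in\frac12(z_k+\mathcal R_S\mathcal R_Cz_k)$. Since $\mathcal R_S$ is an affine involution, $\mathcal R_Sz_k$ then follows (3.1); compare [4]. All the results above carry over, with $v^\star=z^\star-x^\star$ and with the two reflections in Theorem 4.3(i) exchanged.

### 4.3 Sudoku and $s$-queens puzzles

In the models of [19], $C$ is a product and $S$ is the diagonal. For $s$-queens, the four factors are sets of binary arrays. For Sudoku, $C_1,\dots,C_4$ are sets of binary arrays, and the affine subspace $C_5$ fixes the coordinates given by the clues.

**Proposition 4.9.** *Assume (A.4).*

(i) *For Sudoku, $\|z_{k+1}-z^\star\|=\frac{\sqrt5}{5}\|z_k-z^\star\|$ for all large $k$.*

(ii) *DR terminates for $s$-queens, and for Sudoku with $C_5$ replaced by $C_5\cap[0,1]^{s^3}$. Both statements remain true if up to three of the four binary factors are replaced by their convex hulls.*

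*Proof.* (i) Near $x^\star$, the set $C$ is affine with direction $H=\{0\}^4\times H_5$, where $H_5$ is the direction of $C_5$. So $K=G=H$. Since $P$ averages the five blocks, $\mathcal P_HPh=h/5$ for $h\in H$. Apply Theorem 4.3(ii).

(ii) At least one factor is binary and $x^\star$ lies on the diagonal, so $x^\star$ is a vertex of the unit cube. Near $x^\star$, the set $C$ is a convex polyhedron contained in that cube. Its tangent cone is therefore pointed, and Corollary 4.8 applies. ∎

For the unmodified puzzles, non-degeneracy can also be removed directly, because a convergent sequence in a finite set is eventually constant; compare [2]. That argument does not cover the convex factors in (ii).

## 5 Examples

**Example 5.1 (A curved non-convex set).** Let $C=\{u\in\mathbb R^3:u_3\ge u_1^2u_2^2\}$ and $x^\star=z^\star=0$. The set is not convex in any neighbourhood of $0$, and (1.1) fails. Its normals at $0$ are the non-negative multiples of $(0,0,-1)$, so (B.2) holds and $K$ is a half-space. By Theorem 4.3(iii)(b), every DR sequence converging to $0$ terminates. This holds for every linear subspace $S$, including the tangent plane.

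**Example 5.2 (A vertex is not enough).** Let $C\subset\mathbb R^2$ be the union of the two non-negative half-axes, and let $S$ be the diagonal. The proximal normals at $0$ fill a quadrant. Nevertheless, $z_0=(1,2)$ gives $z_1=(\frac32,\frac12)$ and $z_2=z_0/2$, so the sequence converges to $0$ without terminating. Here $K=C$ is not convex.

**Example 5.3 (Smoothness cannot replace (B.2)).** Let $C=\{u\in\mathbb R^2:\|u\|\ge1\}$ and $S=\mathbb R\times\{0\}$. Inside the disc this is the circle–line iteration of [6]. If $z_k=\varrho_k(\cos\phi_k,\sin\phi_k)$ with $0<\varrho_k<1$ and $0<|\phi_k|<\pi/2$, then
$$z_{k+1}=(\cos\phi_k,\ (\varrho_k-1)\sin\phi_k).$$
This point has the same form, with $|\tan\phi_{k+1}|=(1-\varrho_k)|\tan\phi_k|$ and $\varrho_{k+1}\ge\cos\phi_k$. So $z_k\to(1,0)$ without terminating, although (B.1) holds and $K$ is a half-plane.

**Example 5.4 ((B.1) cannot be dropped).** Let $C$ be the closed upper half of the unit disc, and let $S=\{x^\star\}$ with $x^\star=(1,0)$. Put $y_k=2x^\star-z_k$. If $y_k\in\,]1,\infty[\,\times\,]0,\infty[$, then
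$$u_{k+1}=y_k/\|y_k\|\ne x^\star,\qquad y_{k+1}=x^\star+(1-1/\|y_k\|)\,y_k,$$
and $y_{k+1}$ lies in the same region. The sequence converges by convexity but does not terminate. The first coordinate of $y_k$ increases and $y_k/\|y_k\|\to x^\star$, so $v^\star$ is a positive multiple of $(1,0)$. Thus $F=\{x^\star\}$, condition (B.2) holds and $K=\{0\}$.

## 6 Conclusions

For finite unions of polyhedra, the non-degeneracy condition of [19] can be replaced by an exact one: the critical cone must be convex, and pointed or spanning. For general closed sets, (B.1) and (B.2) already force an exactly linear tail, although we do not claim that they are necessary there. Global convergence for non-convex sets is not addressed here. Nor is termination for one prescribed subspace when the critical cone is non-convex.
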